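# ORACLE-EFFICIENT CONFIDENCE INTERVALS FOR TIME-AVERAGED PARAMETERS OF CHANGE-POINT ARX-GARCH MODELS WITH POLYLOGARITHMICALLY SPACED CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an ARX-GARCH(1,1) series of length $n$ with Student $t$ innovations, constant GARCH parameters, and regression coefficients and scale that change at unknown times. The target is the time average of an analytic, or Gevrey, function of the parameters, for example the volatility persistence. We assume a compact parameter set, a uniformly stable autoregression, and stationary, geometrically mixing exogenous regressors of unknown law. We construct an estimator and confidence intervals that attain the information bound of an oracle who knows the change times. This holds uniformly over paths with up to $n/\log^{11}n$ changes, provided at most $\sqrt n/\log^6 n$ segments are shorter than $\log^6 n$. The jumps may be arbitrarily small, and none of them is located. For this class of targets, both restrictions are sharp up to powers of $\log n$: a small multiple of $\sqrt n$ unrestricted changes can preclude oracle efficiency, and segments of length proportional to $\log n$ can preclude $\sqrt n$-consistency.

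**Key words and phrases:** change-point ARX-GARCH models, double robustness, hybrid resampling, incidental parameters, oracle efficiency, volatility persistence.

## 1. Introduction and Background

Consider observations $(y_t,u_t)$, $1\le t\le n$, from the change-point ARX-GARCH(1,1) model

$$y_t=\beta_t^Tx_t+\nu_tw_t,\qquad w_t=\sqrt{h_t}\,\epsilon_t,\qquad h_t=1-a-b+aw_{t-1}^2+bh_{t-1}.\tag{1.1}$$

Here $x_t=(1,y_{t-1},\dots,y_{t-q},u_t^T)^T$, the vector $u_t$ is exogenous, and the $\epsilon_t$ are i.i.d. Student $t$ with $\kappa$ degrees of freedom and unit variance. We start from $h_1=1$ and $y_t=0$ for $t\le0$. The parameter $\theta_t=(\beta_t,\nu_t)$ is a deterministic step function with $K$ changes, and $\eta=(a,b,\kappa)$ is constant. All of these are unknown.

With $\zeta_t=(\theta_t,\eta)\in\mathbb R^d$, we seek a confidence interval for

$$\bar F_n=n^{-1}\sum_{t=1}^nF(\zeta_t).\tag{1.2}$$

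Examples are the persistence $a+b$, the average of a regression coefficient, and the average variance $\nu_t^2$ over the period. Our question is how many changes can occur before ignorance of their times costs any efficiency.

### 1.1 Changed parameters and volatility persistence

Neglected changes inflate fitted GARCH persistence; see Lamoureux and Lastrapes (1990), Mikosch and Stărică (2004) and Hillebrand (2005). Lai and Xing (2013) introduced a Bayesian form of (1.1) to separate the two phenomena. Dai and Tsang (2021) combined it with sequential Monte Carlo and hybrid resampling. They stated an oracle efficiency theorem for their credible intervals under a limiting Poisson assumption. We take up their oracle comparison in a frequentist setting, for the targets (1.2), when changes are frequent.

Segmentation theory, such as that of Bardet, Kengne and Wintenberger (2012), obtains oracle behavior by locating a fixed number of changes. Hafner and Linton (2010) and Jiang, Li and Zhu (2021) estimate the GARCH parameters when the scale varies smoothly.

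### 1.2 Frequent changes and the $\sqrt n$ barrier

Two obstacles arise when $K$ exceeds $\sqrt n$. The first is the incidental parameter bias of Neyman and Scott (1948), which has order $K/n$ even if the change times are known. The second is that small jumps cannot be detected, although their effects accumulate. Thus one cannot simply estimate the segments and apply a panel-data bias correction.

For time averages of nonlinear functionals, Jacod and Rosenbaum (2013) remove the leading bias of local volatility estimates. Mies (2023) linearizes around a local pilot estimate in a general nonstationary series. The remainder of that linearization is governed by the summed squared error of the pilot, which must be $o(\sqrt n)$. Each jump of fixed size typically adds at least a constant to this sum.

The results known to us that pass the barrier concern quadratic statistics under additive mean shifts. Müller and Stadtmüller (1999) exploited the fact that the bias of a squared difference is linear in the lag. Hao, Niu and Xiao (2023) derived unbiased variance estimators from this under a spacing condition, and Liu et al. (2025) derived autocorrelation tests. In (1.1), a change alters the dynamics and leaves a nonlinear transient, and the efficient score is not a polynomial.

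### 1.3 Bias reduction and resampling

We borrow three ideas. The first is the lag argument just described. The second is nearly unbiased estimation of a smooth functional by a Taylor expansion with independent increments (Nemirovski (2000); Koltchinskii and Li (2023)). The third is the principle behind hybrid resampling (Chuang and Lai (2000)): observed residuals can be run through the model at hypothesized parameter values.

Two further devices adapt these ideas to unknown change times. A secant estimator remains unbiased when a change contaminates either of its two pilot windows. The transient bias that is left is then estimated by inserting an artificial change into a block of residuals.

Section 2 gives the construction and the efficiency theorem. Section 3 gives lower bounds and a discussion. The proofs are in S1–S3.

## 2. Efficient Inference without Locating the Changes

### 2.1 Assumptions and the oracle bound

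Fix constants $C_0$ and $\rho_0<1$. We assume the following.

**(A1)** $\theta_t\in\Theta$, a compact set on which $\nu>0$. Also $\eta\in\mathcal E$, a compact subset of $\{a>0,\ b>0,\ a+b<1,\ 2<\kappa<\infty\}$.

**(A2)** Every product of $j$ companion matrices of autoregressive coefficients from $\Theta$ has norm at most $C_0\rho_0^j$.

**(A3)** $\{u_t\}$ is independent of $\{\epsilon_t\}$. Its law $P$ lies in the class $\mathcal P$ of stationary laws with $E|u_t|^3\le C_0$, with all eigenvalues of $\mathrm{Cov}(u_t)$ at least $1/C_0$, and with absolute regularity coefficients at most $C_0e^{-j/C_0}$.

**(A4)** $K\le n/\log^{11}n$, and at most $\sqrt n/\log^6n$ segments are shorter than $\log^6n$.

Condition (A2) holds for suitable constants if the absolute values of the autoregressive coefficients sum to less than one on $\Theta$. "Uniformly" means over all paths, $\eta$ and $P$ satisfying (A1)–(A4). Generic constants $C$ do not depend on these.

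Call a map $g$ between Hilbert spaces *Gevrey* if $\sup\|D^jg\|\le A^{j+1}(j!)^2$ for some $A$ and all $j\ge0$. We assume that $F$ is Gevrey. Any function that is real analytic near $\Theta\times\mathcal E$ agrees there with a Gevrey function.

Let $s_t$ be the score for $\zeta$ at time $t$ in the stationary series that has the same $(\epsilon,u)$ and has its parameter frozen at $\zeta_t$. Let $I(\zeta_t)=Es_ts_t^T$. Write the gradient as a row $\dot F=(F_\theta,F_\eta)$, and put

$$\tilde I=I_{\eta\eta}-I_{\eta\theta}I_{\theta\theta}^{-1}I_{\theta\eta},\qquad c=F_\eta-F_\theta I_{\theta\theta}^{-1}I_{\theta\eta},\qquad \bar c=n^{-1}\sum_tc(\zeta_t).$$

We show in S2 that $\tilde I$ depends only on $\eta$, and that $c$ does not depend on $P$. The oracle's influence function and variance are

$$\psi_t=\{\dot F(\zeta_t)-(0,\ c(\zeta_t)-\bar c)\}I(\zeta_t)^{-1}s_t,\tag{2.1}$$

$$v_n=n^{-1}\sum_tE\psi_t^2=n^{-1}\sum_t(F_\theta I_{\theta\theta}^{-1}F_\theta^T)(\zeta_t)+\bar c\,\tilde I^{-1}\bar c^T.\tag{2.2}$$

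Theorem 3(i) confirms that $v_n$ is a lower bound when the change times are known.

### 2.2 Secant estimation with resampled changes

Fix $\rho<1$ larger than both $\rho_0^2$ and $\max_{\mathcal E}(a+b)$. Let $\mathbb X$ be the Hilbert space of sequences $z=(z_*;(y_{-i},u_{-i})_{i\ge0})$ with

$$\|z\|^2=z_*^2+\sum_{i\ge0}\rho^i(y_{-i}^2+|u_{-i}|^2).$$

The observed state $z_t$ has $z_*=1$ and entries $(y_{t-i},u_{t-i})$, with zeros before time 1. The noise state $\xi_t$ is defined in the same way from the stationary process $(w,u)$, over its whole past.

Given a parameter history $\boldsymbol\vartheta=(\vartheta_0,\vartheta_{-1},\dots)$, let $\mathcal R(\boldsymbol\vartheta)$ be the linear map that replaces each $y_{-i}$ by its residual $(y_{-i}-\beta_{-i}^Tx_{-i})/\nu_{-i}$. The coordinate $z_*$ serves as the intercept regressor. The inverse $\mathcal A(\boldsymbol\vartheta)$ runs the model on a noise sequence. We write $\mathcal R(\vartheta)$ and $\mathcal A(\vartheta)$ for a constant history. We write $\mathcal A_j(\vartheta,\vartheta')$ when the latest $j$ entries are $\vartheta'$ and the rest are $\vartheta$.

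Let $Z$ be a Gevrey map from $\mathbb X$ into the unit ball of a separable Hilbert space $\mathbb H$, with bounded support. Define

$$\mu(\theta)=EZ(\mathcal A(\theta)\xi_0),\qquad\mu_t=\mu(\theta_t),\qquad z_t^\circ=\mathcal A(\theta_t)\xi_t.$$

Suppose that $f:\mathbb H\to\mathbb R$ and $\tilde\theta$ are Gevrey, and that $\tilde\theta(\mu(\theta))=\theta$ for all $\theta\in\Theta$, $\eta$ and $P$. We first estimate $n^{-1}\sum_tf(\mu_t)$.

The secant approximation to $f$ is

$$\Psi(V;m,m')=f(m)+\Lambda(m,m')(V-m),\qquad\Lambda(m,m')=\int_0^1Df(m+\lambda(m'-m))\,d\lambda.$$

It is affine in $V$, and it is doubly robust in the sense that

$$\Psi(m;m,m')=f(m),\qquad\Psi(m';m,m')=f(m')\qquad\text{for all }m,m'.\tag{2.3}$$

Set

$$k=\lceil\log n\rceil,\quad\ell=2\lceil k\log k\rceil,\quad M=\ell^3,\quad N=\ell^4,\quad W=(k+1)N.$$

Let $\omega$ be a Gevrey cutoff that equals one on $\Theta$ and is supported in a small neighborhood of it. With $\vartheta=\tilde\theta(m)$ and $\vartheta'=\tilde\theta(m')$, define

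$$\Gamma(z;m,m')=\omega(\vartheta)\omega(\vartheta')\Lambda(m,m')\sum_{j=1}^{\ell}\big\{Z(\mathcal A_j(\vartheta,\vartheta')\mathcal R(\vartheta)z)-Z(\mathcal A(\vartheta')\mathcal R(\vartheta)z)\big\}.\tag{2.4}$$

This extracts residuals from $z$, regenerates the series with a change from $\vartheta$ to $\vartheta'$, and records the transient. Note that $\Gamma(z;m,m)=0$.

---

**Algorithm 1** Secant estimation with resampled changes

INPUT: The states $z_t$ and the maps $Z,f,\tilde\theta$.

Step 1: Form the batch means $V_t=M^{-1}\sum_{i=0}^{M-1}Z(z_{t+i\ell})$.

Step 2: Let $\Delta_{t,j}$ be the projection of $V_{t+jN}-V_t$ onto the ball of radius $1/\ell$. Define the Taylor window
$$\Pi_tg=\sum_{j=0}^k\frac1{j!}D^jg(V_t)[\Delta_{t,1},\dots,\Delta_{t,j}].$$

Step 3: Compute $T_t=(\Pi_{t-W}\otimes\Pi_{t+N})\Psi(V_t;\cdot,\cdot)$, where the first window acts on $m$ and the second on $m'$.

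Step 4: Compute $U_{t,r}=(\Pi_{t-W}\otimes\Pi_{t+r})\Gamma(z_{t-W-\ell};\cdot,\cdot)$ for $r=0$ and $r=W$.

OUTPUT: $\hat f=n^{-1}\sum_{2W<t\le n-2W}\{T_t-(U_{t,W}-U_{t,0})/W\}$.

---

By (2.3), a change inside either Taylor window does not bias $T_t$. A change in the central batch leaves a bias, whose sum over $t$ is the mean of (2.4) at the true values on the two sides. Widening the gap in $U_{t,r}$ adds exactly $r$ positions at which the change separates two uncontaminated windows. The difference in the output therefore removes that bias, whatever the size of the jump.

**Theorem 1.** *Assume (A1)–(A3), and let $Z,f,\tilde\theta$ be as above. Let $J$ be the number of segments shorter than $8W$, and write*

$$n\hat f=\sum_{t=1}^n\big[f(\mu_t)+Df(\mu_t)\{Z(z_t^\circ)-\mu_t\}\big]+\mathrm{Rem}_n.$$

*For all large $n$ and all paths,*

$$|E\,\mathrm{Rem}_n|\le C(J+1)W,\qquad\mathrm{Var}(\mathrm{Rem}_n)\le C\{(K+1)W^2+nk^2/\ell^2\}.$$

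*Under (A4), therefore, $E\,\mathrm{Rem}_n^2=o(n)$ uniformly.*

### 2.3 Confidence intervals and oracle efficiency

We apply Algorithm 1 with the score, truncated at a level $R$ and regarded as a function of $\zeta$, as the feature. The objects in Algorithm 2 are constructed in S2. They depend on $F,\Theta,\mathcal E,C_0,\rho_0$, and not on the unknown parameters.

---

**Algorithm 2** Confidence interval for $\bar F_n$

INPUT: The data, $F$, and a truncation level $R$.

Step 1: Take the feature map $Z$ and the Gevrey map $\tilde\zeta$ of Lemma 4. Let $\tilde\theta$ be the $\theta$-component of $\tilde\zeta$.

Step 2: For a Gevrey function $H$ on $\mathbb R^d$, let $\widehat{\mathrm{av}}(H)$ be the output of Algorithm 1 with $f=H\circ\tilde\zeta$.

Step 3: Choose a polynomial $c^*$ within $1/R$ of $c$ on $\Theta\times\mathcal E$. Use the constancy of $\eta$ by setting
$$\hat F_n=\widehat{\mathrm{av}}(F)-\sum_{i=1}^3\{\widehat{\mathrm{av}}(c_i^*\eta_i)-\widehat{\mathrm{av}}(c_i^*)\,\widehat{\mathrm{av}}(\eta_i)\}.$$

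Step 4: Estimate (2.2) by the local plug-in estimator $\hat v_n$ of S2.4.

OUTPUT: $\hat F_n\pm\Phi^{-1}(1-\alpha)\sqrt{\hat v_n/n}$, where $\Phi$ is the standard normal distribution function.

---

**Theorem 2.** *Assume (A1)–(A4), and let $F$ be Gevrey. There is a deterministic sequence $R=R(n)\to\infty$ for which, uniformly,*

$$nE\Big(\hat F_n-\bar F_n-n^{-1}\sum_t\psi_t\Big)^2\to0,\qquad nE(\hat F_n-\bar F_n)^2-v_n\to0,$$

*and $\hat v_n-v_n\to0$ in probability. For every $v_0>0$, uniformly over the configurations with $v_n\ge v_0$, the statistic $\sqrt{n/\hat v_n}\,(\hat F_n-\bar F_n)$ converges in law to $N(0,1)$, and the interval has coverage tending to $1-2\alpha$.*

For $F=a+b$, we have $v_n=(1,1,0)\tilde I^{-1}(1,1,0)^T$. This is also the bound for a series known to have no change at all. Under (A1)–(A4), persistence can thus be separated from structural change with no first-order loss.

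The theorem also covers the Bernoulli change times used by Dai and Tsang (2021), when the path takes values in $\Theta$ and is independent of $(\epsilon,u)$. If the hazard satisfies $p\le n^{-1/4}/\log^7n$, the expected number of short segments is $O(\sqrt n/\log^8n)$. Hence (A4) holds with probability tending to one, and the coverage statement applies conditionally on the path.

## 3. Lower Bounds and Discussion

### 3.1 The oracle bound and the need for spacing

**Theorem 3.** *Assume (A1)–(A3).*

*(i) Let $F$ be Gevrey. Consider configurations with $K=o(n)$ and $v_n\ge v_0>0$, whose values $\zeta_t$ stay in a compact subset of the interior of $\Theta\times\mathcal E$. Let $\mathcal N_n(A)$ contain the configurations with the same change times and the same $P$ whose parameters differ from the given ones by at most $A/\sqrt n$. Then*

$$\liminf_{A\to\infty}\ \liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{\mathcal N_n(A)}\ nE(\tilde F-\bar F_n)^2/v_n\ge1.$$

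*For (ii) and (iii), suppose that $\Theta$ contains $\{\beta\}\times\mathcal I$, where $\mathcal I$ is an open interval containing $\nu_0$. Fix $\eta$ and $P$.*

*(ii) Let $F=(\nu-\nu_0)^2$ and $c_*>0$. With the supremum taken over paths having at most $c_*\sqrt n$ changes,*

$$\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup\ \{nE(\tilde F-\bar F_n)^2-v_n\}>0.$$

*(iii) There are a Gevrey $F$ and a constant $c_*>0$ with the following property. With the supremum taken over paths whose segments all have length at least $\lfloor c_*\log n\rfloor$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup\ \Pr\{|\tilde F-\bar F_n|\ge n^{-1/4}/4\}\ge1/2.$$

Theorem 2 covers every path with fewer than $\sqrt n/\log^6n$ changes. By (ii), the critical number of unrestricted changes is therefore $\sqrt n$, up to logarithms. Theorem 2 also covers every path whose segments have length at least $\log^{11}n$. By (iii), the critical spacing is therefore polylogarithmic.

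### 3.2 Discussion

The $\sqrt n$ limit applies to the number of short segments. The total number of changes may be nearly linear in $n$.

Several restrictions should be kept in view. The results concern time averages, and give no intervals for individual change times or for a single $\theta_t$. The lower bounds use particular functions $F$, so a given target, such as $a+b$, may tolerate weaker conditions than (A4). We have not closed the gap between the spacing exponents 1 and 11.

The construction is also asymptotic. Its windows were chosen for the proofs and are too long for ordinary sample sizes. Some features, and the sequence $R(n)$, are obtained by compactness and diagonal arguments. We make no claim about numerical performance.

## Supplementary Material

We use two published facts about Gevrey maps on Banach spaces. First, the class is closed under products and composition, with constants that depend only on those of the factors (Yamanaka (1989a)). Second, if a Gevrey equation has an invertible partial derivative at a solution, its local implicit solution is Gevrey (Yamanaka (1989b); Harbrecht, Schmidlin and Schwab (2024)).

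We fix a Gevrey function $0\le\chi\le1$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Polynomials and other analytic functions of $\zeta$ are understood to be cut off outside a neighborhood of $\Theta\times\mathcal E$.

### S1. Proof of Theorem 1

#### S1.1 Operator bounds

Condition (A2) gives a norm in which every companion matrix has norm at most $\rho_0$. The bound therefore extends to a complex neighborhood of $\Theta$, with a rate that is still below $\rho^{1/2}$.

A lag of $j$ steps has norm $O(\rho^{-j/2})$ on $\mathbb X$. So the moving-average expansion of $\mathcal A$ converges geometrically in operator norm. Hence $\mathcal R(\boldsymbol\vartheta)$ and $\mathcal A(\boldsymbol\vartheta)$ are uniformly bounded, and $\mathcal A_j(\vartheta,\vartheta')$ is holomorphic in its arguments, uniformly in $j$.

Since $Z$ has bounded support, each summand of (2.4) vanishes for $\|z\|>C$. It follows that $\Gamma/\ell$ is Gevrey in $(z,m,m')$, with constants independent of $n$.

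If two histories agree in their latest $j$ entries, then

$$E\|(\mathcal A-\mathcal A')\xi_0\|^2\le C\rho^j.\tag{S.1}$$

Indeed, $\mathcal A-\mathcal A'=\mathcal A(\mathcal R'-\mathcal R)\mathcal A'$. The entries of $(\mathcal R'-\mathcal R)\mathcal A'\xi_0$ vanish at lags below $j$ and have bounded second moments at the other lags.

#### S1.2 Reduction to independent states

Define

$$Y_t=T_t-\frac{U_{t,W}-U_{t,0}}W,\qquad Y_t^\circ=\frac1M\sum_{i=0}^{M-1}\big[f(\mu_s)+Df(\mu_s)\{Z(z_s^\circ)-\mu_s\}\big]_{s=t+i\ell},$$

and put $X_t=Y_t-Y_t^\circ$. Then $\mathrm{Rem}_n=\sum_{2W<t\le n-2W}X_t+O(W)$.

The term $X_t$ uses only states with $s\equiv t\pmod\ell$ and $t-W-\ell\le s<t+2W$. The estimate in Lemma 1(a) below shows that $|U_{t,r}|\le C\ell$ and $|X_t|\le C$. The same estimate, applied to differences, shows that $X_t$ is Lipschitz in these states with a constant bounded by a power of $\log n$.

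Let $\boldsymbol\vartheta_s=(\theta_s,\dots,\theta_{s-\ell},\theta_{s-\ell},\dots)$. Obtain $\xi_s^*$ by restarting the GARCH recursion from $h=1$ at time $s-\ell/2+1$ and setting earlier entries to zero. Two GARCH recursions with $Eh=Eh'=1$ satisfy

$$E(w-w')^2\le E|h-h'|\le2(a+b)^j$$

after $j$ common innovations. Together with (S.1), this shows that for $s>\ell$ both $z_s$ and $\mathcal A(\boldsymbol\vartheta_s)\xi_s$ are within $C\rho^{\ell/4}$ of $\mathcal A(\boldsymbol\vartheta_s)\xi_s^*$ in $L^2$. Likewise, $z_s^\circ$ is that close to $\mathcal A(\theta_s)\xi_s^*$.

Within a residue class modulo $\ell$, the $\xi_s^*$ depend on blocks of $(\epsilon,u)$ separated by $\ell/2$. By (A3), their joint law is within $nC_0e^{-\ell/(2C_0)}$ of the product law in total variation.

Since $\ell/\log n\to\infty$, all these errors are smaller than any power of $1/n$. Up to such errors, we may use two rules.

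* In computing a moment of $X_t$, the states are independent, and $z_s$ has the law of $\mathcal A(\boldsymbol\vartheta_s)\xi_0$. If $\boldsymbol\vartheta_s$ is constant, then $z_s=z_s^\circ$.
* $\mathrm{Cov}(X_t,X_{t'})=0$ whenever $|t-t'|>5W$.

#### S1.3 Taylor windows

**Lemma 1.** *Suppose that $\|D^jg\|\le A_0A^j(j!)^2$ on the ball of radius 2 for all $j$. For $n\ge n_0(A)$, the following hold.*

*(a) $|\Pi_tg|\le2A_0$ for all data.*

*(b) If the features in the window are i.i.d. with mean $\mu$, then $|E\Pi_tg-g(\mu)|\le A_0n^{-2}$.*

*Proof.* The $j$th term is at most $A_0(Ak/\ell)^j$ in absolute value, and $k/\ell\to0$. This gives (a).

For (b), Hoeffding's inequality in Hilbert space (Pinelis (1994)) gives, for each batch,

$$\Pr\{\|V-\mu\|>x\}\le2e^{-Mx^2/8}.\tag{S.2}$$

At $x=1/(2\ell)$ the bound is $2e^{-\ell/32}$. Condition on a value of $V_t$ with $\|V_t-\mu\|\le1/(2\ell)$. The $\Delta_{t,j}$ are then i.i.d. with mean $h=\mu-V_t+O(e^{-\ell/32})$, and $\|h\|\le1/\ell$.

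By multilinearity, the conditional mean of $\Pi_tg$ is the Taylor polynomial of $g$ about $V_t$, evaluated at $V_t+h$. Its remainder is at most $A_0\{A(k+1)/\ell\}^{k+1}\le A_0n^{-3}$. The excluded values of $V_t$ are handled by (a). ∎

Since $(i+j)!\le2^{i+j}i!\,j!$, applying one window to $\Psi$ or $\Gamma$ leaves a function of the other argument to which Lemma 1 applies. Thus, inside an expectation, an i.i.d. window may be replaced by evaluation at its mean, whatever the other window contains. The error is $O(\ell n^{-2})$. Note also that $\Pi_t$ preserves constants. We suppress these errors below, since their sum over $t$ is $o(1)$.

#### S1.4 The mean

If no change lies within distance less than $2W$ of $t$, then $ET_t=f(\mu_t)$ and $EU_{t,r}=0$. So $EX_t=0$.

Call a change *isolated* if both adjacent segments have length at least $8W$. At most $2J$ changes are not isolated, and together they contribute $O(JW)$.

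Consider an isolated change from $\theta$ to $\theta'$, with $\tau$ the first time of the new segment. Let $\mu=\mu(\theta)$ and $\mu'=\mu(\theta')$. The relevant states have the stationary law for $\theta$ when $s<\tau$, and that for $\theta'$ when $s\ge\tau+\ell$. For $s=\tau+j-1$ with $1\le j\le\ell$, the law is that of $\mathcal A_j(\theta,\theta')\xi_0$. Put

$$B=\Lambda(\mu,\mu')\sum_{j=1}^\ell\{EZ(\mathcal A_j(\theta,\theta')\xi_0)-\mu'\}.$$

All sums in the rest of this subsection are over $|t-\tau|<2W$.

*The secant terms.* There are three cases.

1. If $t\ge\tau+\ell$, the central batch and the right window have mean $\mu'$. Averaging over them gives $\Psi(\mu';m,\mu')$, which by (2.3) equals $f(\mu')$ for every $m$. Hence $ET_t=f(\mu')=EY_t^\circ$.

2. If $t+N<\tau+\ell$, the central batch and the left window have mean $\mu$. In the same way, $ET_t=f(\mu)=EY_t^\circ$.

3. Otherwise, the left and right windows are i.i.d. with means $\mu$ and $\mu'$. Since $\Psi$ is affine in $V$, (2.3) gives
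$$ET_t=\Psi(EV_t;\mu,\mu')=EY_t^\circ+M^{-1}\sum_{i=0}^{M-1}\Lambda(\mu,\mu')\{EZ(z_{t+i\ell})-\mu_{t+i\ell}\}.$$

Only the indices in $[\tau,\tau+\ell)$ contribute to the last sum, and each belongs to exactly $M$ central batches. Therefore

$$\sum_tE(T_t-Y_t^\circ)=B.\tag{S.3}$$

*The correction terms.* The left part of $U_{t,r}$ consists of the left window and the state $z_{t-W-\ell}$. It uses indices at most $t-\ell$. The right window uses indices at least $t+r$. Again there are three cases.

1. If $t\ge\tau+\ell$, the right window is i.i.d. under $\theta'$. So $EU_{t,r}$ does not depend on $r$.

2. If $t+r<\tau+\ell$, the left part is i.i.d. under $\theta$. So $EU_{t,r}$ depends only on $t+r$. It vanishes when $t+r\le\tau-W$, because $\Gamma(z;\mu,\mu)=0$.

3. For the remaining $r$ values of $t$, the left part is i.i.d. under $\theta$ and the right window is i.i.d. under $\theta'$. Since $\tilde\theta(\mu)=\theta$ and $\tilde\theta(\mu')=\theta'$,
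$$EU_{t,r}=E\,\Gamma(\mathcal A(\theta)\xi_0;\mu,\mu')=B.$$

Cases 1 and 2 give the same totals for $r=0$ and $r=W$. Thus $\sum_tE(U_{t,W}-U_{t,0})=WB$, which cancels (S.3). This proves the bound on the mean.

#### S1.5 The variance

By the second rule of S1.2,

$$\mathrm{Var}\Big(\sum_tX_t\Big)\le CW\sum_tEX_t^2+o(1).$$

The terms within $2W$ of a change contribute at most $CKW^2$ to the right side.

For any other $t$, let $\Delta$ be the largest distance from $\mu=\mu_t$ among the $2k+3$ batch means in $T_t$. On the event $\Delta\le1/(2\ell)$, no increment is shortened by the projection. The Taylor terms of total order at least two then sum, in absolute value, to at most

$$C\sum_{i+j\ge2;\ i,j\le k}i!\,j!\,(2A\Delta)^{i+j}\le C\Delta^2.$$

The terms of order at most one equal $\Psi(V_t;m_1,m_1')+O(\Delta^2)$, where $m_1$ and $m_1'$ are the second batch means of the two windows. Since $f$ has bounded second derivative,

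$$\Psi(V_t;m_1,m_1')=f(\mu)+Df(\mu)(V_t-\mu)+O(\Delta^2)=Y_t^\circ+O(\Delta^2).$$

By (S.2), $E\Delta^4\le Ck/M^2$, and the excluded event has negligible probability. Hence $EX_t^2\le C(k/M^2+\ell^2/W^2)$, so that $W\,EX_t^2\le Ck^2/\ell^2$. This proves the variance bound.

Finally, $W=O\{\log^5n\,(\log\log n)^4\}$. Under (A4), we have $(J+1)W=o(\sqrt n)$ and $(K+1)W^2=o(n)$. ∎

### S2. Proof of Theorem 2

#### S2.1 Scores and information

The class $\mathcal P$ is weakly compact. Indeed, the moment bound gives tightness and continuity of covariances, and absolute regularity coefficients are weakly lower semicontinuous. By the approximation in S1.2, the law of $z=\mathcal A(\theta)\xi_0$ is weakly continuous in $(\zeta,P)$.

For small $\delta>0$, the quantity $E(a\epsilon_0^2+b)^{1+\delta/2}$ is bounded away from one from below on $\mathcal E$. Hence $E\|z\|^{2+\delta}\le C$.

For $z\in\mathbb X$, let $z^-$ be $z$ with $y_0$ set to zero, and put

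$$e_i=y_{-i}-\beta^Tx_{-i},\qquad\sigma^2=\nu^2\frac{1-a-b}{1-b}+a\sum_{i\ge1}b^{i-1}e_i^2,\qquad\varepsilon=e_0/\sigma.$$

Under stationarity, $y_0$ has conditional density $\sigma^{-1}\varphi_\kappa(\varepsilon)$ given $z^-$, where $\varphi_\kappa$ is the innovation density. The score is $s=G\phi(\varepsilon,\kappa)$, where

$$G=\big(\nabla(\beta^Tx_0)/\sigma,\ \nabla\log\sigma,\ \nabla\kappa\big),\qquad\phi=\Big(-\frac{\varphi_\kappa'}{\varphi_\kappa},\ -\varepsilon\frac{\varphi_\kappa'}{\varphi_\kappa}-1,\ \partial_\kappa\log\varphi_\kappa\Big)^T,$$

and $\nabla$ is the gradient in $\zeta$.

We have $\sigma\ge1/C$ and $\sqrt{ab^{i-1}}\,|e_i|\le\sigma$. Since $\rho>b$, the Cauchy–Schwarz inequality gives $|G|\le C\|z^-\|$ when $z_*=1$. The components of $\phi$ are bounded, except for $\phi_3$, which grows logarithmically. So $|s|^2$ is uniformly integrable.

**Lemma 2.** *The law of $z$ determines $\zeta$, and $I$ is positive definite. Moreover, $c$ does not depend on $P$, and $\tilde I$ depends only on $\eta$.*

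*Proof.* Each $y_{-i}$ has a density conditionally on $u$ and the earlier $y$'s, and $\mathrm{Cov}(u_0)$ is nonsingular. Two consequences follow.

* $v^Tx_0=0$ almost surely implies $v=0$.
* An almost sure identity $c_0+\sum_{i\ge1}c_ie_i^2=0$, with geometrically decaying coefficients, implies that all $c_i=0$.

The conditional mean of $y_0$ therefore determines $\beta$. The conditional variance then determines $a$, $b$ and $\nu$, and the law of $\varepsilon$ determines $\kappa$.

The components of $\phi$ are linearly independent. So $v^TIv=0$ implies $G^Tv=0$ almost surely. The third and first columns of $G$ give $v_\kappa=0$ and $v_\beta=0$. In the second column, the coefficients of $e_1^2$, $e_2^2$ and $1$ give, in turn, $v_a=0$, $v_b=0$ and $v_\nu=0$.

Next, $\phi_1$ is odd, while $\phi_2$ and $\phi_3$ are even. Also

$$\partial_\beta\log\sigma=-a\sum_{i\ge1}b^{i-1}e_ix_{-i}/\sigma^2.$$

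Reversing the sign of $\epsilon_{-i}$ reverses the $i$th term and leaves the derivatives of $\log\sigma$ in $(\nu,\eta)$ unchanged. Hence $I$ is block diagonal between $\beta$ and $(\nu,\eta)$. In the coordinates $(\log\nu,\eta)$, the latter block involves only the process $w$. The last two claims follow. ∎

#### S2.2 Construction of the features

We truncate the score with a predictable weight, as in Ling (2007). Define

$$g_R(z,\zeta)=\chi(\|z^-\|^2/R)\,\chi(\varepsilon^2/R)\,G\,\{\phi(\varepsilon,\kappa)-\bar\phi_R(\kappa)\},$$

where $\bar\phi_R$ is the mean of $\phi$ under the density proportional to $\chi(x^2/R)\varphi_\kappa(x)$. Multiply by a cutoff in $\zeta$ that equals one near $\Theta\times\mathcal E$.

The function $g_R$ has bounded support. On bounded sets, $\sigma$, $G$, $\phi$ and $\bar\phi_R$ are analytic with a uniform radius. So $g_R$ is jointly Gevrey in $(z,\zeta)$.

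**Lemma 3.** *At the true parameter, $E(g_R\mid z^-)=0$, and $g_R\to s$ in $L^2$ as $R\to\infty$. Also $I_R:=-E\,\partial_\zeta g_R\to I$. Both limits are uniform in $(\zeta,P)$.*

*Proof.* By construction, $\int g_R\,\sigma^{-1}\varphi_\kappa(\varepsilon)\,dy_0=0$ for all $z^-$ and $\zeta$. Differentiating in $\zeta$ gives $I_R=Eg_Rs^T$. Since $\bar\phi_R\to0$ uniformly, the limits follow from the uniform integrability established in S2.1. ∎

Each $I_R$ is continuous in $(\zeta,P)$, and hence so is $I$. By compactness and Lemma 2, $I_R^{-1}$ is uniformly bounded for large $R$. Fix such an $R$.

**Lemma 4.** *There are a feature map $Z$ as in Section 2.2 and a Gevrey map $\tilde\zeta:\mathbb H\to\mathbb R^d$ such that, for every $(\zeta,P)$ and its feature mean $\mu$,*

$$\tilde\zeta(\mu)=\zeta,\qquad D\tilde\zeta(\mu)\{Z(z)-\mu\}=I_R^{-1}g_R(z,\zeta).$$

*Moreover, $I_R$ is a continuous function of $\mu$.*

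*Proof.* Let $\mathbb G$ consist of the periodic functions on a large cube in $\mathbb R^d$, with squared norm $\sum_{\mathbf j}|\hat g_{\mathbf j}|^2e^{2c_1|\mathbf j|^{1/2}}$ in terms of Fourier coefficients. Integration by parts shows that, for small $c_1>0$, the Fourier coefficients of $D_z^ig_R(z,\cdot)$ are at most

$$C^{i+1}(i!)^2e^{-2c_1|\mathbf j|^{1/2}}.$$

Thus $z\mapsto g_R(z,\cdot)$ is a Gevrey map into $\mathbb G^d$. By the Cauchy–Schwarz inequality, evaluation $(g,\zeta)\mapsto g(\zeta)$ is Gevrey on bounded sets.

The function $\zeta'\mapsto Eg_R(z,\zeta')$ vanishes at the true $\zeta$, with derivative $-I_R$, and its second derivatives are bounded. So it has no other root within a distance $\delta_0>0$ that does not depend on $(\zeta,P)$.

The pairs $((\zeta,P),(\zeta',P'))$ with $|\zeta-\zeta'|\ge\delta_0$ form a compact set. By Lemma 2, the two members of each pair give different laws to $z$. These laws are distinguished by the mean of some function $\chi(\|z\|^2/r)\cos(\langle v,z\rangle+r')$, because characteristic functionals determine laws. By continuity and compactness, finitely many such functions distinguish all the pairs.

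Let $Z$ consist of $g_R(z,\cdot)$ and these functions, scaled into the unit ball. Write $m^{(1)}$ for the $\mathbb G^d$-component of $m\in\mathbb H$, with the scaling undone.

If two configurations have the same feature mean, their parameters are within $\delta_0$ of each other and are roots of the same function. They are therefore equal. Hence $\zeta$ is a function of $\mu$ on the compact set $\mathcal K$ of all feature means. This function is continuous because the parameter space is compact. Then $I_R=-\partial_\zeta\mu^{(1)}(\zeta)$ is continuous on $\mathcal K$ as well.

Near each point of $\mathcal K$, the implicit function theorem gives a Gevrey root of $m^{(1)}(\zeta)=0$. By continuity and local uniqueness, it equals the true parameter at nearby points of $\mathcal K$. At those points its derivative is $h\mapsto I_R^{-1}h^{(1)}(\zeta)$.

Cover $\mathcal K$ by finitely many such neighborhoods. Combine the roots using Gevrey cutoffs that sum to one near $\mathcal K$. The roots agree on $\mathcal K$, and the derivatives of the cutoffs sum to zero there. So the combined map $\tilde\zeta$ has the same values and derivatives on $\mathcal K$. Since $\mu^{(1)}(\zeta)=0$, the lemma follows. ∎

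#### S2.3 The expansion

Write $\zeta_t^R=I_R(\zeta_t)^{-1}g_R(z_t^\circ,\zeta_t)$. These are bounded martingale differences for the filtration generated by the whole process $u$ and by $\epsilon_s$, $s\le t$. For every Gevrey $H$, Theorem 1 and Lemma 4 give

$$\widehat{\mathrm{av}}(H)=\bar H_n+n^{-1}\sum_t\dot H(\zeta_t)\zeta_t^R+o(n^{-1/2})\quad\text{in }L^2,\tag{S.4}$$

uniformly.

Consider the product of the errors of $\widehat{\mathrm{av}}(c_i^*)$ and $\widehat{\mathrm{av}}(\eta_i)$. The first error is bounded and tends to zero in $L^4$. The linear part of the second is $O(n^{-1/2})$ in $L^4$, by Azuma's inequality. The product is therefore $o(n^{-1/2})$ in $L^2$.

Substitute (S.4) into Step 3 of Algorithm 2. The terms involving the gradient of $c^*$ cancel, and we obtain

$$\hat F_n=\bar F_n+n^{-1}\sum_t\psi_t^R+o(n^{-1/2}),\qquad\psi_t^R=\{\dot F(\zeta_t)-(0,\ c^*(\zeta_t)-\bar c^*)\}\zeta_t^R.$$

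By Lemma 3, $\sup E(\psi_t^R-\psi_t)^2\to0$ as $R\to\infty$. The differences $\psi_t^R-\psi_t$ are martingale differences. Consequently,

$$\lim_{R\to\infty}\limsup_{n\to\infty}\ \sup\ nE\Big(\hat F_n-\bar F_n-n^{-1}\sum_t\psi_t\Big)^2=0.\tag{S.5}$$

Block inversion of $I$ gives

$$\psi_t=F_\theta I_{\theta\theta}^{-1}s_{\theta,t}+\bar c\,\tilde I^{-1}(s_{\eta,t}-I_{\eta\theta}I_{\theta\theta}^{-1}s_{\theta,t}).$$

The two terms are uncorrelated, which proves (2.2).

#### S2.4 Variance estimation and coverage

The variance $v_n$ is a polynomial in the time averages of $F_\theta I_{\theta\theta}^{-1}F_\theta^T$, $c$ and $\tilde I^{-1}$. Replace $I$ by $I_R$ in these three quantities. By Lemma 4, each becomes a continuous function of $\mu_t\in\mathcal K$. Extend these functions to bounded continuous functions on $\mathbb H$. Average their values at $V_t$ over $2W<t\le n-2W$, and let $\hat v_n$ be the positive part of the resulting polynomial.

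By (S.2), $V_t-\mu_t\to0$ in probability, uniformly outside a fraction $O\{(K+1)W/n\}=o(1)$ of the times. Hence

$$\lim_{R\to\infty}\limsup_{n\to\infty}\ \sup\ E\min(1,|\hat v_n-v_n|)=0.$$

A diagonal choice of $R(n)$ makes both this quantity and the one in (S.5) tend to zero. The assertion about mean squared error follows, since $E(\sum_t\psi_t)^2=nv_n$.

It remains to prove normality. The $\psi_t^2$ are uniformly integrable, so $E\max_t\psi_t^2=o(n)$. For fixed $R$, the variable $(\psi_t^R)^2$ is a bounded Lipschitz function of $\xi_t$. By S1.2, its covariances at lags beyond $\ell$ are negligible, so its time average is asymptotically equal to its mean. Letting $R\to\infty$ gives $n^{-1}\sum_t\psi_t^2-v_n\to0$ in $L^1$.

The martingale central limit theorem of McLeish (1974) now applies along every sequence of configurations with $v_n\ge v_0$. This gives the uniform statement. ∎

### S3. Proof of Theorem 3

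#### S3.1 Part (i)

Write $\psi_t=d_t^Ts_t$, as in (2.1). The vectors $d_t$ are bounded and constant on segments. Their $\eta$-component is $\tilde I^{-1}\bar c^T$ for every $t$. So $\zeta_t+\lambda d_t$ is a submodel with the same change times. It lies in $\mathcal N_n(A)$ for $|\lambda|\le A/(C\sqrt n)$.

On this range, the derivative of the target is $n^{-1}\sum_t\dot F(\zeta_t)d_t+o(1)=v_n+o(1)$.

The conditional score for $\lambda$ at time $t$ is a predictable linear combination of the components of $\phi(\epsilon_t,\kappa)$. Its coefficients are bounded by $C\|z_t^-\|$, by the calculation of S2.1. Its square is therefore uniformly integrable.

The conditional variance and its derivative are geometrically weighted series in the past observations. By (S.1), the conditional score approaches its stationary version in probability as the distances to the last change and to time 1 grow. Since $K=o(n)$ and $I$ is continuous, the Fisher information for $\lambda$ is

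$$\sum_td_t^TI(\zeta_t)d_t+o(n)=n\{v_n+o(1)\}.$$

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by the squared mean derivative of the target, divided by the sum of the mean Fisher information and the prior information. A squared-cosine prior on the stated range has information at most $Cn/A^2$. The risk is thus at least

$$\frac{\{v_n+o(1)\}^2}{n\{v_n+o(1)+C/A^2\}},$$

which proves (i).

#### S3.2 Sensitivity of the likelihood to the scale

For (ii) and (iii), fix $\beta_t=\beta$ and write $\nu_t=\nu_0e^{\lambda_t}$. Given $u$, the data are equivalent to $e_t=(y_t-\beta^Tx_t)/\nu_0$. The conditional variance of $e_t$ is

$$\sigma_t^2(\lambda)=e^{2\lambda_t}\Big\{b_t+\sum_{s<t}ab^{t-1-s}e_s^2e^{-2\lambda_s}\Big\},$$

where $b_t\ge1-a-b$ is deterministic.

Put $\gamma_{tt}=1$, and $\gamma_{ts}=ab^{t-1-s}e_s^2/\sigma_t^2(0)$ for $s<t$. Then

$$\sum_{s\le t}\gamma_{ts}\le2,\qquad\gamma_{ts}\le\min(1,Cb^{t-s}e_s^2)\quad(s<t).$$

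For complex $\lambda_s$ in a small fixed disc, $\sigma_t^2(\lambda)$ stays in a narrow sector about the positive axis, and its modulus is comparable to $\sigma_t^2(0)$. In that sector, the Student log density has a bounded derivative in $\log\sigma^2$. The conditional density $p_t$ of $e_t$ is therefore holomorphic in $\lambda$, and

$$|\partial_{\lambda_s}\log p_t|\le C\gamma_{ts},\qquad\sum_{t\ge s}|\partial_{\lambda_s}\log p_t|\le C_1\log(2+e_s^2).\tag{S.6}$$

#### S3.3 Part (ii)

Let $P_0$ be the law with all $\lambda_t=0$. Under a mixture $P_1$, set $\lambda_t=\delta$ independently with probability $\pi=c_*/(3\sqrt n)$, and set $\lambda_t=0$ otherwise. Take $\delta>0$ small, with $C_1\delta\le1/4$.

By (S.6), for $s<t$ the posterior probability that $\lambda_s=\delta$, given $e_1,\dots,e_{t-1}$, is at most $2\pi(2+e_s^2)^{1/4}$. Also by (S.6), for any configuration $\lambda$,

$$|p_t(\lambda)/p_t(0)-1|\le C\sum_{s\le t:\ \lambda_s=\delta}\gamma_{ts}.$$

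Average this over the posterior and use $\gamma_{ts}\le\gamma_{ts}^{1/4}$. The ratio of the predictive densities under $P_1$ and $P_0$ then differs from one by at most

$$C\pi\Big\{1+\sum_{s<t}b^{(t-s)/4}(2+e_s^2)^{1/2}\Big\}.$$

This bound has second moment $O(\pi^2)$ under $P_1$. Kullback–Leibler divergence is at most chi-square divergence, so the chain rule gives $\mathrm{KL}(P_1\|P_0)\le Cn\pi^2=O(1)$. Hence $P_1$ is contiguous to $P_0$.

Suppose that (ii) fails along a subsequence. Under $P_0$ we have $\bar F_n=v_n=0$, so $\sqrt n\tilde F\to0$ in probability. By contiguity, the same holds under $P_1$.

Under $P_1$, however, there are at most $c_*\sqrt n$ changes with probability tending to one. Also $v_n\to0$ and

$$\sqrt n\,\bar F_n\to c_*\nu_0^2(e^\delta-1)^2/3>0$$

in probability. So the supremum in (ii) stays bounded away from zero, which is a contradiction.

#### S3.4 Part (iii)

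We use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). With $\lambda=\log(\nu/\nu_0)$, let $F=e^{-1/\lambda}$ for $\lambda>0$ and $F=0$ otherwise. This function is Gevrey near $\Theta\times\mathcal E$. Put

$$L=\lfloor c_*\log n\rfloor,\qquad\delta=\frac1{3C_1L},\qquad\lambda_*=(\delta/k^2)^{1/3}.$$

For small $c_*$ and large $n$, we have $\lambda_*\le\delta$ and $1/\lambda_*\le(\log n)/12$.

Let $l_0,\dots,l_k$ be the Lagrange polynomials for the $k+1$ Chebyshev extrema of $[-\delta,0]$. Form the signed measure with mass one at $\lambda_*$ and mass $-l_i(\lambda_*)$ at the $i$th extremum. It annihilates polynomials of degree at most $k$, and it integrates $F$ to $e^{-1/\lambda_*}$.

The numbers $l_i(\lambda_*)$ alternate in sign. So $\sum_i|l_i(\lambda_*)|$ is the Chebyshev polynomial of degree $k$ evaluated at $1+2\lambda_*/\delta$, which is at most

$$\exp(2k\sqrt{\lambda_*/\delta})=e^{2/\lambda_*}.$$

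Normalize the positive and negative parts of the measure. This gives two priors on $[-\delta,\delta]$ with the same first $k$ moments, under which the means of $F$ differ by at least $e^{-3/\lambda_*}\ge n^{-1/4}$.

Divide time into blocks of length $L$, followed by a last block of length in $[L,2L)$ on which $\lambda_t=0$. On the other blocks, draw $\lambda$ independently from one of the two priors.

Fix the values on all blocks but one. By (S.6), the likelihood ratio of a value $\lambda$ on that block, relative to the value zero, is holomorphic for $|\lambda|\le3\delta$. Its modulus is at most

$$\prod_s(2+e_s^2)^{1/L}\le L^{-1}\sum_s(2+e_s^2),$$

where $s$ runs over the block. The right side has mean 3 when the value is zero.

By Cauchy's estimates and the matching of moments, switching the prior on this block changes the law of the data by $O(3^{-k})$ in total variation. Switching the blocks one at a time shows that the two mixtures are within $O(n3^{-k})=o(1)$ of each other.

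Under the two priors, the means of $\bar F_n$ differ by at least $\{1-o(1)\}n^{-1/4}$, while its standard deviations are $O(\sqrt{L/n})$. Under one of the mixtures, any estimator therefore errs by at least $n^{-1/4}/4$ with probability at least $1/2-o(1)$. ∎
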